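# Distributed Estimation with Multiple Samples per User over Arbitrary Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users holds $m$ independent samples from an unknown distribution on $k$ symbols, which a server must learn in total variation. Acharya, Canonne, Liu, Sun and Tyagi studied this problem for noiseless $\ell$-bit links. We allow each user's link to be any known noisy channel with finite alphabets.

We assign an effective sample size to every channel. If $N$ is the sum of these sizes, the minimax error of public-coin noninteractive protocols is $\Theta(\min\{1,\sqrt{k/N}\})$, with universal constants. This holds for every $n$ when $m\le k$, and for $N\ge Cm\log(2m/k)$ when $m>k$. In the same range, feedback reduces the error by at most a factor $O(\log k)$.

We evaluate the effective sample size for links that erase or flip bits. For a fixed flip probability, the phase transition of the noiseless problem splits in two, with a large-deviation regime in between.

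**Contents**

1. Introduction
2. Estimation from soft bits: the upper bound for $m\ge k$
3. The upper bound for $m<k$
4. Lower bounds
5. Erasures and bit flips: proofs of Theorems 1.4 and 1.5

## 1 Introduction

How many of a user's samples can a server exploit when the link between them is limited? For noiseless $\ell$-bit links and sufficiently many users, Acharya et al. [1] achieve error $O(\sqrt{k/(n\,s_0(\ell))})$, where

$$s_0(\ell):=\min\Big\{m,\ \frac mk(2^\ell-1),\ \frac{\ell}{\log(1+k/m)}\Big\}.\tag{1}$$

Their lower bounds match this rate for $m<k/2^\ell$. Assuming $n>(k/\ell)^2$, they also match it for $m\ge k\log k$, and match it up to logarithmic factors in between. Thus the dependence on $\ell$ changes from exponential to linear near $m=k/2^\ell$.

We remove the assumption that the links are noiseless. The answer cannot be obtained by replacing $\ell$ with the Shannon capacity: a noisy link can be exponentially more useful than a noiseless link of the same capacity.

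### 1.1 Problem setup

Let $k\ge2$, and let $\Delta_k$ be the simplex of distributions on $[k]$. A *link* is a stochastic matrix $K(y\mid a)$ between finite alphabets. User $u\in[n]$ has a known link $K_u$ and observes $m$ i.i.d. samples from $\mathbf p\in\Delta_k$. The user chooses an input to $K_u$ from these samples, using public and private randomness. The links act independently.

The server sees the outputs $Y_1,\dots,Y_n$ and the public randomness, and returns $\hat{\mathbf p}$. The minimax rate is

$$\mathcal R:=\inf_{\text{protocols}}\ \sup_{\mathbf p\in\Delta_k}\mathbb E[\mathrm{TV}(\hat{\mathbf p},\mathbf p)].$$

We write $\mathcal R^{\rm fb}$ for the rate with *feedback*, where user $u$ also sees $Y_1,\dots,Y_{u-1}$.

Logarithms are natural unless marked otherwise. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise. For a discrete pair $(U,Y)$, let

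$$r(x,y):=\frac{\Pr[U=x,Y=y]}{\Pr[U=x]\Pr[Y=y]},$$

and let $\mathbb E_\otimes$ denote expectation under the product of the marginals. We write $\mathrm{Cap}(K)$ for the Shannon capacity. We write $\chi^2(K)$ for the supremum of $\mathbb E_\otimes(r-1)^2$ over input laws, with $U$ the input.

### 1.2 Our results

For $\kappa\ge1$, let

$$f_\kappa(r):=\frac{(r-1)^2}{\kappa+r},\qquad I_\kappa(U;Y):=\mathbb E_\otimes f_\kappa(r).$$

The function $f_\kappa$ is quadratic below $\kappa$ and linear above it. Hence $I_\kappa$ saturates once $Y$ identifies $U$ among about $\kappa$ alternatives.

**Definition 1.1** (Effective sample size). A *$\sigma$-layering* of $K$ consists of independent discrete variables $U_1,\dots,U_\sigma$ and a conditional law of the input given them. With $Y$ the resulting output, let

$$\Gamma_{\sigma,\kappa}(K):=\sup_{\sigma\text{-layerings}}\ \sum_{j=1}^\sigma I_\kappa(U_j;Y).$$

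The effective sample size of $K$ is

$$s(K):=\frac m\sigma\,\Gamma_{\sigma,\kappa}(K),\qquad\text{where }\sigma:=\min\{m,k\},\quad\kappa:=k/\sigma.$$

Our main theorem shows that this quantity governs the rate for every link.

**Theorem 1.2.** *For all $n,m,k$ and all links $K_1,\dots,K_n$, with $N:=\sum_u s(K_u)$,*

$$\min\Big\{1,\sqrt{\frac kN}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \sqrt{\frac kN}+e^{-cN/m}.$$

*In particular, $\mathcal R\asymp\min\{1,\sqrt{k/N}\}$ if $m\le k$, or if $m>k$ and $N\ge Cm\log(2m/k)$.*

The next theorem limits the benefit of feedback.

**Theorem 1.3.** *Let $N':=\sum_u s'(K_u)$, where*

$$s'(K):=\min\Big\{m,\ \ s(K)\log^2k,\ \ \frac mk\chi^2(K),\ \ \Big(\frac mk+\log k\Big)(1+\mathrm{Cap}(K))\Big\}.$$

*For all $n,m,k$ and all links,*

$$\mathcal R^{\rm fb}\gtrsim\min\Big\{1,\sqrt{\frac k{N'}}\Big\}+\exp\Big(-\frac4k\sum_u\mathrm{Cap}(K_u)\Big).$$

We now evaluate $s(K)$ for two standard noise models.

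**Theorem 1.4** (Erasures). *Suppose $K$ takes $\ell$ bits, delivers each independently with probability $\rho\in(0,1]$, and marks the others as erased. Then, uniformly in all parameters,*

$$s(K)\asymp\mathbb E[s_0(J)],\qquad J\sim\mathrm{Bin}(\ell,\rho).$$

For a flip probability $q\in(0,1/2)$, define

$$\iota(\delta):=\log2+\delta\log q+(1-\delta)\log(1-q),\qquad q_2:=\frac{q^2}{q^2+(1-q)^2}.$$

Let $t_1:=\iota(q)$, which is the capacity per bit, and let $t_2:=\iota(q_2)>t_1$. Write $\mathrm{kl}$ for binary relative entropy.

**Theorem 1.5** (Bit flips). *Suppose $K$ takes $\ell$ bits and flips each independently with probability $q\in(0,1/2)$. Let $t:=\ell^{-1}\log(k/m)$. Then*

$$s(K)\asymp\begin{cases}\dfrac mk\big(1+(1-2q)^2\big)^\ell,& t\ge t_2,\\[2mm] \ell^{-1/2}\exp\big(-\ell\,\mathrm{kl}(\iota^{-1}(t)\,\|\,q)\big),& t_1<t<t_2,\\[2mm] \min\Big\{m,\dfrac{\ell}{\log(1+k/m)}\Big\},& t\le t_1.\end{cases}$$

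*The constants depend on $q$. In the middle case, they are uniform for $t$ in any fixed compact subinterval of $(t_1,t_2)$.*

These results have three consequences.

- **Two transitions.** With bit flips, the rate changes form at $m=ke^{-t_2\ell}$ and again at $m=ke^{-t_1\ell}$. Moreover, $1+(1-2q)^2>e^{t_1}$. So for $t\ge t_2$, the noisy link is worth exponentially more samples than a noiseless link of equal capacity.
- **Noiseless links.** Taking $\rho=1$ recovers (1). Theorem 1.2 then shows that the upper bound of [1] is tight for noninteractive protocols. Theorem 1.3 gives the interactive lower bounds of [1] without assuming $n>(k/\ell)^2$.
- **The exponential term.** Let $m>k$. For erasure links with $\rho\ell\le k$, or flip links with fixed $q$ and $\ell\le k$, we have $N/m\asymp\sum_u\mathrm{Cap}(K_u)/k$. For these links, the exponential term in Theorem 1.2 is necessary up to the constant in its exponent.

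For general links, we do not determine the rate when $m>k$ and $N<Cm\log(2m/k)$. We also make no claim of computational efficiency.

### 1.3 Prior work and techniques

The closest work is [1]. Yuan, Guo and Huang [2] extend its upper bounds to more values of $n$ and to $\ell^p$ losses, also for noiseless links. For $m\ge k$, their total variation bound requires $n\min\{\ell,k\}>1000k\log n\log m$. Our condition specializes to $n\min\{\ell,k\}\ge Ck\log(2m/k)$.

Lower bounds under general information constraints appear in [3, 4]. Lower bounds for noisy links, based on capacity or contraction, appear in [5, 6]. We know of no earlier matching bounds for general links with multiple samples per user.

Our upper bound sends symbols through the layers using Shannon's random codebooks, and the server keeps likelihood ratios without decoding. For large $m$, the symbols are one-bit random Fourier features [7, 8], which we fit as in quantized compressive learning [9]. For small $m$, we use the block reduction of [1].

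Our lower bound follows the Fisher information method of [10], with Poissonization as in [1] and the paired perturbations of [11]. The main difficulty is that an encoder can report unusually large counts. We randomize the base distribution and charge such reports to neighbouring instances, where they are much more frequent.

The quantity $I_\kappa$ is a weighted Le Cam divergence. Summing information over independent layers is familiar from bit-interleaved coded modulation [12].

## 2 Estimation from soft bits: the upper bound for $m\ge k$

**Theorem 2.1.** *Let $G_0:=\sum_u\Gamma_{k,1}(K_u)$. For all $m$ and $k$, there is a public-coin noninteractive protocol with*

$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\lesssim\sqrt{\frac{k^2}{mG_0}}+e^{-cG_0/k}.$$

For $m\ge k$ we have $N=mG_0/k$, so this is the upper bound of Theorem 1.2.

**Sending symbols through layers.** Fix a layering, and let $r_j$ be the ratio $r$ for the pair $(U_j,Y)$. For each layer $j$ and each possible symbol $v$, public randomness supplies an independent copy $U_j^v$ of $U_j$. To send $(v_1,\dots,v_\sigma)$, the user draws the input from its conditional law given $(U_1^{v_1},\dots,U_\sigma^{v_\sigma})$.

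Whatever symbols are sent, the selected copies and $Y$ have the joint law of the layering. The unselected copies are independent of them.

**Lemma 2.2** (Soft bits). *Suppose the symbols are bits $b_j\in\{\pm1\}$. The server can compute $\alpha_jb_j$ for every $j$, where the vector $\alpha\in[-1,1]^\sigma$ is independent of the bits and of everything used to generate them, and*

$$\mathbb E\alpha_j=\mathbb E\alpha_j^2\ge\tfrac12I_1(U_j;Y).$$

The coordinates of $\alpha$ may be arbitrarily dependent, and our analysis allows for this.

Let $\tau\in(0,1)$ be a small universal constant. Put $h:=\tau/\sqrt m$ and $d(\mathbf q,\mathbf q'):=\tau\sqrt m\,\|\mathbf q-\mathbf q'\|_2$. Let $g\sim\mathcal N(0,I_k)$, and let $\phi$ be independent and uniform on $[0,2\pi]$. In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(g,\phi)$.

For $z\in\mathbb R^k$, let $c_z(g,\phi):=\cos(g\cdot z+\phi)$. If $X$ is the histogram of $m$ samples from $\mathbf q$, define

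$$\mu_{\mathbf q}:=\mathbb E_X[c_{hX}]=\mathrm{Re}\big(e^{\mathrm i\phi}A_{\mathbf q}^m\big),\qquad A_{\mathbf q}(g):=\sum_{x\in[k]}\mathbf q_xe^{\mathrm ihg_x}.$$

**Lemma 2.3.** *If $\tau$ is a sufficiently small constant, then for all $\mathbf q,\mathbf q'\in\Delta_k$,*

$$\|\mu_{\mathbf q}-\mu_{\mathbf q'}\|\ge c_1\min\{1,d(\mathbf q,\mathbf q')\},\qquad\|\mu_{\mathbf q}-\mu_{\mathbf q'}\|_{\psi_2}\lesssim\min\{1,d(\mathbf q,\mathbf q')\},$$

*where $\|\cdot\|_{\psi_2}$ is the subgaussian norm and $c_1>0$ is universal.*

For each user, fix a $k$-layering that attains at least half of $\Gamma_{k,1}(K_u)$. By Lemma 2.2, $G:=\sum_{u,j}\mathbb E\alpha_{uj}\ge G_0/4$.

> **Soft-bit protocol.** Public randomness supplies independent copies $(g_{uj},\phi_{uj})$ of $(g,\phi)$.
>
> - **Users:** User $u$ forms its histogram $X_u$. For each $j\in[k]$, it independently draws $b_{uj}\in\{\pm1\}$ with mean $c_{hX_u}(g_{uj},\phi_{uj})$ and sends it through layer $j$.
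> - **The server:** With $\hat H(f):=G^{-1}\sum_{u,j}\alpha_{uj}b_{uj}f(g_{uj},\phi_{uj})$, it returns
> $$\hat{\mathbf p}\in\arg\min_{\mathbf q\in\Delta_k}\big\{\|\mu_{\mathbf q}\|^2-2\hat H(\mu_{\mathbf q})\big\}.$$

**Overview.** We split the error of $\hat H$ into two parts. The first is a sum of independent Hilbert-space vectors, one per user, and it contains all dependence between a user's layers. The second has conditionally independent terms and is controlled by chaining. We first deduce the theorem from the two lemmas and then prove them.

### 2.1 Error analysis: proof of Theorem 2.1

First assume that, for a large constant $C_1$,

$$G\ge C_1k\log(2+m/k).\tag{2}$$

Let $W_u:=\sum_j\alpha_{uj}$ and $T_u:=\sum_j\alpha_{uj}^2$. Define

$$\bar\mu:=\frac1G\sum_uW_uc_{hX_u},\qquad\eta:=\|\bar\mu-\mu_{\mathbf p}\|,\qquad H(f):=\hat H(f)-\langle\bar\mu,f\rangle.$$

Put $\hat f:=\mu_{\hat{\mathbf p}}-\mu_{\mathbf p}$ and $\hat d:=d(\hat{\mathbf p},\mathbf p)$. Comparing the objective at $\hat{\mathbf p}$ and at $\mathbf p$ gives $\|\hat f\|^2\le2\eta\|\hat f\|+2H(\hat f)$. By Lemma 2.3,

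$$\eta>\frac{c_1}4\min\{1,\hat d\}\qquad\text{or}\qquad H(\hat f)\ge\frac{c_1^2}4\min\{1,\hat d\}^2.\tag{3}$$

**Bounding $\eta$.** We have $\mathbb E\bar\mu=\mu_{\mathbf p}$, $|W_u|\le k$, $W_u^2\le kT_u$ and $\sum_u\mathbb ET_u=G$. So $\bar\mu-\mu_{\mathbf p}$ is a sum of independent centered vectors of norm at most $a=2k/G$, with total variance at most $v=k/G$. Bernstein's inequality in Hilbert space [13] states that $\Pr[\eta\ge z]\le2\exp(-z^2/(2v+2az/3))$. Hence

$$\mathbb E\eta\le\sqrt{k/G},\qquad\Pr[\eta>c_1/4]\le2e^{-cG/k}.\tag{4}$$

Since $T_u\in[0,k]$, the event $\mathcal E:=\{\sum_uT_u\le2G\}$ fails with probability at most $e^{-G/(3k)}$ by a Chernoff bound.

**Bounding $H$.** Condition on all $\alpha_{uj}$ and $X_u$, and suppose $\mathcal E$ holds. The terms of $H(f)$ are then independent and centered. By Lemma 2.3, the process $\mathbf q\mapsto H(\mu_{\mathbf q})$ has subgaussian increments for the metric $CG^{-1/2}\min\{1,d\}$.

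A $d$-ball of radius $\varrho$ has an $\varepsilon$-net of size at most $(3\varrho/\varepsilon)^k$. The points of $\Delta_k$ whose coordinates are multiples of $1/\lceil\sqrt{mk}\rceil$ form a $1$-net of size $\exp(O(k\log(2+m/k)))$.

Dudley's inequality [14, Theorem 8.1.6] says that, with probability at least $1-2e^{-z^2}$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $z$ times its diameter. Thus each of the following holds with that probability:

$$\sup_{d(\mathbf q,\mathbf p)\le\varrho}H(\mu_{\mathbf q}-\mu_{\mathbf p})\lesssim\varrho\,\frac{\sqrt k+z}{\sqrt G},\qquad\sup_{\mathbf q\in\Delta_k}H(\mu_{\mathbf q}-\mu_{\mathbf p})\lesssim\frac{\sqrt{k\log(2+m/k)}+z}{\sqrt G}.\tag{5}$$

**Combining the bounds.** Take $z=c\sqrt G$ in the second bound of (5). With (2), (3) and (4), this gives $\Pr[\hat d\ge1]\lesssim e^{-cG/k}$.

Next let $\varrho\ge C\sqrt{k/G}$, and take $z=c\varrho\sqrt G$ in the first bound. By (3),

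$$\Pr\big[\mathcal E,\ \varrho/2<\hat d\le\varrho,\ \hat d<1,\ \eta\le c_1\hat d/4\big]\le2e^{-cG\varrho^2}.$$

Summing over dyadic $\varrho$ and using (4) yields $\mathbb E[\hat d\,\mathbb 1\{\mathcal E,\hat d<1\}]\lesssim\sqrt{k/G}$. Since $\|\hat{\mathbf p}-\mathbf p\|_1\le\min\{2,\tau^{-1}\sqrt{k/m}\,\hat d\}$, the theorem follows under (2).

Now suppose (2) fails. If $G<2C_1k$, the claimed bound is trivial. Otherwise, each user keeps only $m':=\lfloor k(e^{G/(C_1k)}-2)\rfloor<m$ samples. Then (2) holds for $m'$, and $m'\ge ke^{G/(C_1k)}/2$. The bound just proved is then $O(e^{-cG/k})$. $\square$

#### 2.1.1 Proof of Lemma 2.2

The server computes

$$\frac{r_j(U_j^{+},Y)-r_j(U_j^{-},Y)}{r_j(U_j^{+},Y)+r_j(U_j^{-},Y)}=\alpha_jb_j,\qquad\alpha_j:=\frac{r-r'}{r+r'},$$

where $r$ and $r'$ are the ratios of the selected and unselected copies. Note that $r>0$ almost surely. The joint law of all these ratios does not depend on the bits sent, which proves the independence claim.

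Let $\mathbb E_\otimes$ make both copies and $Y$ independent, and read $0/0$ as $0$. The true law has density $r$ with respect to this product law. Symmetrizing in $r$ and $r'$ gives

$$\mathbb E\alpha_j=\mathbb E\alpha_j^2=\frac12\mathbb E_\otimes\frac{(r-r')^2}{r+r'}.$$

The integrand is convex in $r'$, whose conditional mean is $1$. Jensen's inequality gives the lower bound $I_1(U_j;Y)/2$. $\square$

#### 2.1.2 Proof of Lemma 2.3

Write $d=d(\mathbf q,\mathbf q')$ and $V:=m(A_{\mathbf q}-A_{\mathbf q'})$. Since $\mathbf q-\mathbf q'$ sums to zero,

$$V=m\sum_x(\mathbf q_x-\mathbf q'_x)\big(e^{\mathrm ihg_x}-e^{-h^2/2}\big).$$

The summands are independent and centered. Therefore $\|V\|_{\psi_2}\lesssim d$ and $d^2/2\le\mathbb E|V|^2\le d^2$, uniformly in $\tau$. The second claim follows from $|\mu_{\mathbf q}-\mu_{\mathbf q'}|\le\min\{2,|V|\}$.

For the first claim, we use $\|\mu_{\mathbf q}-\mu_{\mathbf q'}\|^2=\frac12\mathbb E|A_{\mathbf q}^m-A_{\mathbf q'}^m|^2$. Let $d_0$ be a small constant. There are two cases.

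1. **$d\le d_0$.** By the Paley–Zygmund inequality, $|V|\ge d/2$ with probability at least a universal $c_0>0$. By Markov's inequality, $|V|\le1/4$ and $\tau^2\sum_x\mathbf q'_xg_x^2\le3/4$ except with probability $16d_0^2+4\tau^2/3$. For small $d_0$ and $\tau$, all three events hold with probability at least $c_0/2$.

   Since $|A_{\mathbf q'}|^2\ge1-h^2\sum_x\mathbf q'_xg_x^2$, we then have $|A_{\mathbf q'}|\ge|A_{\mathbf q'}|^m\ge1/2$. Also, $|(1+z)^m-1|\ge m|z|/2$ whenever $m|z|\le1/2$. Applying this to $z=V/(mA_{\mathbf q'})$ gives $|A_{\mathbf q}^m-A_{\mathbf q'}^m|\ge|V|/4\ge d/8$.

2. **$d>d_0$.** Since $\mathbb E\|hX-hm\mathbf q\|_2^2\le\tau^2$, the function $A_{\mathbf q}^m$ is within $\tau$ of $e^{\mathrm ihm\,g\cdot\mathbf q}$ in $L^2$. The same holds for $\mathbf q'$. Hence
$$\|A_{\mathbf q}^m-A_{\mathbf q'}^m\|\ge\sqrt{2(1-e^{-d_0^2/2})}-2\tau,$$
which is a positive constant once $\tau$ is small compared with $d_0$. $\square$

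## 3 The upper bound for $m<k$

Here $\sigma=m$ and $\kappa=k/m$, and we may assume $N\ge8k$. Since $I_\kappa\le\mathbb E_\otimes|r-1|\le2$, each $s(K_u)$ is at most $2k$. We can therefore split the users into two groups, each with total effective sample size at least $N/4$.

Following [1], partition $[k]$ into $m$ blocks of size at most $2\kappa$. For a block $B$, let $V_B$ be a user's first sample in $B$, or $\perp$ if there is none. For $x\in B$, put $Q_B(x):=\Pr[V_B=x]$. Then

$$\mathbf p_x=\Phi(\mathbf p(B))\,Q_B(x),\qquad\Phi(z):=\Big(\sum_{i=0}^{m-1}(1-z)^i\Big)^{-1}.$$

The inequality $(1-z)^m\le1/(1+mz)$ gives $\Phi(z)\le z+1/m$. Also $0\le\Phi'\le1$, because $\sum_{i<m}iy^{i-1}\le(\sum_{i<m}y^i)^2$ for $y\in[0,1]$.

For each user in the second group, fix an $m$-layering with $S_u:=\sum_jI_\kappa(U_j;Y)\ge s(K_u)/2$. Their sum $S$ is at least $N/8$. Let $\beta(r):=(r-1)/(\kappa+r)$.

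> **Block protocol.**
>
> - **Users:** The first group replaces each sample by its block and runs the protocol of Theorem 2.1. Each user in the second group matches its layers to the blocks by a public uniformly random permutation. It sends $V_B$ through the layer matched to $B$.
> - **The server:** It obtains estimates $\hat{\mathbf p}(B)$ from the first group. For each user $u$ in the second group and each $x\in B$, it computes
> $$D_{u,x}:=\beta\big(r_j(U_j^x,Y_u)\big)-\beta\big(r_j(U_j',Y_u)\big),$$
> where $j$ is the layer matched to $B$ and $U_j'$ is a fresh copy of $U_j$. Let $\hat Q_B$ be the Euclidean projection of $(\frac mS\sum_uD_{u,x})_{x\in B}$ onto the subprobability vectors. The estimate is $\hat{\mathbf p}_x:=\Phi(\hat{\mathbf p}(B))\hat Q_B(x)$.

**Error in the block masses.** The first group faces an alphabet of size $m$, and $\Gamma_{m,1}\ge\Gamma_{m,\kappa}$. Theorem 2.1 gives

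$$\mathbb E\sum_B|\hat{\mathbf p}(B)-\mathbf p(B)|\lesssim\sqrt{m/N}+e^{-cN/m}\lesssim\sqrt{m/N}.$$

For $m=1$, this error is zero.

**Error within a block.** Fix $u$ and the matched layer $j$, and write $I=I_\kappa(U_j;Y)$. The definition of $\beta$ gives

$$\mathbb E_\otimes[(r-1)\beta(r)]=I,\qquad\mathbb E_\otimes[r\beta(r)^2]\le I,\qquad\mathbb E_\otimes[\beta(r)^2]\le I/\kappa.$$

Given $V_B=x$, the variable $D_{u,x}$ thus has mean $I$ and second moment at most $4I$. Given $V_B\ne x$, it has mean zero and second moment at most $4I/\kappa$. Averaging over $j$ and using $|B|\le2\kappa$,

$$\mathbb ED_{u,x}=\frac{S_u}mQ_B(x),\qquad\sum_{x\in B}\mathbb ED_{u,x}^2\le\frac{12S_u}m.$$

The users are independent, so $\mathbb E\|\hat Q_B-Q_B\|_2^2\le12m/S$. By Cauchy–Schwarz, $\mathbb E\|\hat Q_B-Q_B\|_1\lesssim\sqrt{k/N}$.

Finally,

$$\|\hat{\mathbf p}-\mathbf p\|_1\le\sum_B|\hat{\mathbf p}(B)-\mathbf p(B)|+\sum_B\Big(\mathbf p(B)+\frac1m\Big)\|\hat Q_B-Q_B\|_1.$$

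The weights in the last sum add up to $2$, so the expected error is $O(\sqrt{k/N})$. Projecting onto $\Delta_k$ in $\ell_1$ at most doubles it. This completes the upper bound of Theorem 1.2. $\square$

## 4 Lower bounds

We first reduce both lower bounds to a bound on the posterior means of independent Poisson counts. Blocks of these counts will serve as layers.

### 4.1 The hard instances

Let

$$\sigma':=\min\{m,\lfloor k/2\rfloor\},\qquad b:=\big\lfloor\lfloor k/2\rfloor/\sigma'\big\rfloor,\qquad k':=\sigma'b.$$

Then $\sigma/3\le\sigma'\le\sigma$, $b\ge\kappa/6$ and $k'\ge k/6$. We use $2k'$ symbols, pairing $i\in[k']$ with $i':=i+k'$. Divide each half into $\sigma'$ blocks of size $b$, and let $B(i)$ be the block containing $i$. Put

$$\Lambda:=32m/\sigma',\qquad\lambda:=\Lambda/b,\qquad\zeta:=1/(2\sqrt\Lambda).$$

Fix $\gamma\in(0,1/2]$. For $\theta\in[-\gamma,\gamma]^{k'}$ and $\omega\in\{-1,0,1\}^{2\sigma'}$, define intensities

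$$\lambda_i:=\lambda(1+\theta_i)(1+\zeta\omega_{B(i)}),\qquad\lambda_{i'}:=\lambda(1-\theta_i)(1+\zeta\omega_{B(i')}).$$

Let $Z$ be their sum, and let $\mathbf p_{\theta,\omega}$ be the intensities divided by $Z$. Call $i\in[k']$ *active* if $\omega_{B(i)}=\omega_{B(i')}=0$. For active $i$, the sum $Z$ does not depend on $\theta_i$.

**Generating the samples.** Draw independent counts $X_i\sim\mathrm{Poi}(\lambda_i)$ for $i\in[2k']$. If there are at least $m$ points, give the user $m$ of them, chosen uniformly and in random order. Otherwise, declare a *shortage* and give the user $m$ fresh samples from $\mathbf p_{\theta,\omega}$. In either case, the samples are i.i.d. from $\mathbf p_{\theta,\omega}$.

The total intensity outside any one block is at least $8m$. By Chebyshev's inequality, a shortage has probability at most $1/4$, even conditionally on the counts in one block.

For a fixed encoder and link with output $Y$, define

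$$\mathcal V_B:=\sum_{i\in B}\mathrm{Var}(\mathbb E[X_i\mid Y]).$$

**Lemma 4.1.** *Let $\mathcal J_i$ be the Fisher information of $Y$ about $\theta_i$. Then*

$$\sum_{i\text{ active}}\mathcal J_i\lesssim\sum_{B:\,\omega_B=0}\mathcal V_B.$$

*Proof.* Let $\pi_0\ge3/4$ be the probability of no shortage, so that $\Pr[\text{no shortage},Y=y]=\pi_0\Pr[Y=y]$. The score of the counts for $\theta_i$ is

$$\xi_i=\frac{X_i-\lambda_i}{1+\theta_i}-\frac{X_{i'}-\lambda_{i'}}{1-\theta_i}.$$

For active $i$, $\pi_0$ does not depend on $\theta_i$, so $\mathbb E[\xi_i\mathbb 1\{\text{shortage}\}]=0$. Given a shortage, $Y$ is independent of the counts. Differentiating therefore gives

$$\pi_0\,\partial_{\theta_i}\Pr[Y=y]=\mathbb E[\xi_i\mathbb 1\{Y=y\}].$$

Thus $\mathcal J_i=\pi_0^{-2}\mathrm{Var}(\mathbb E[\xi_i\mid Y])$, and the lemma follows. $\square$

Draw the $\theta_i$ independently with density $\gamma^{-1}\cos^2(\pi\theta_i/(2\gamma))$ on $[-\gamma,\gamma]$. Independently, take $\omega$ to be either uniform or identically zero. In both cases, each $i$ is active with probability at least $1/9$.

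**Lemma 4.2.** *Let $\mathcal J_i^{\rm all}$ be the Fisher information of $(Y_1,\dots,Y_n)$ about $\theta_i$, given the public randomness. Suppose $\mathbb E\sum_{i\text{ active}}\mathcal J_i^{\rm all}\lesssim M$ for every $\gamma\le1/2$. Then the protocol has worst-case error $\gtrsim\min\{1,\sqrt{k/M}\}$.*

*Proof.* Fix an active $i$. Condition on $\omega$, on the other coordinates of $\theta$, and on the public randomness. Let $\hat\theta_i$ be $Z(\hat{\mathbf p}_i-\hat{\mathbf p}_{i'})/(2\lambda)$, clipped to $[-\gamma,\gamma]$. Since $Z\lesssim k\lambda$,

$$|\hat\theta_i-\theta_i|\lesssim k\big(|\hat{\mathbf p}_i-\mathbf p_i|+|\hat{\mathbf p}_{i'}-\mathbf p_{i'}|\big).$$

The law of the outputs is smooth in $\theta_i$ and has fixed finite support. The van Trees inequality [15] gives

$$\mathbb E(\hat\theta_i-\theta_i)^2\ge\big(\mathbb E\mathcal J_i^{\rm all}+\pi^2/\gamma^2\big)^{-1}.$$

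Also, $|\hat\theta_i-\theta_i|\ge(\hat\theta_i-\theta_i)^2/(2\gamma)$. Averaging over the conditioning and over $i$ with Jensen's inequality,

$$\mathbb E\|\hat{\mathbf p}-\mathbf p\|_1\gtrsim\frac1{\gamma\,(M/k+\gamma^{-2})}.$$

Take $\gamma=\min\{1/2,\sqrt{k/M}\}$. $\square$

We also need some properties of a single block $B$. Fix $\theta$, and let $P,Q_+,Q_-$ be the laws of its count vector $X_B$ for $\omega_B=0,1,-1$. Set $F:=(X_B-\mathbb E_PX_B)/\sqrt\Lambda$.

**Claim 4.3.** *The following hold.*

1. *$e^{c\|F\|_2}P\lesssim Q_++Q_-$ pointwise.*
2. *$Q_\pm(E)\le\sqrt{2P(E)}$ for every event $E$.*
3. *For every unit vector $v$, $\ \mathbb E_P(v\cdot F)^2\lesssim\kappa^{-1}$ and $\ \mathbb E_P[(v\cdot F)^2\mathbb 1\{|v\cdot F|>3\}]\lesssim\kappa^{-3}$.*

*Proof.* Let $T$ be the total count in the block, and let $\Lambda':=\mathbb E_PT\in[\Lambda/2,3\Lambda/2]$. Then

$$\log\frac{Q_\pm}P=(T-\Lambda')\log(1\pm\zeta)+\Lambda'\big(\log(1\pm\zeta)\mp\zeta\big).$$

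The last term is at least $-3/8$. Hence $(Q_++Q_-)/P\gtrsim\exp(|T-\Lambda'|/(4\sqrt\Lambda))$. Either $b=1$, or $\sigma'=m$ and $\Lambda=32$. In both cases $\|F\|_2\lesssim1+|T-\Lambda'|/\sqrt\Lambda$, which proves item 1.

Item 2 follows from Cauchy–Schwarz, since $\mathbb E_P(Q_\pm/P)^2=e^{\Lambda'\zeta^2}\le2$.

For item 3, $v\cdot F$ is a combination of centered independent Poisson variables, with coefficients bounded by $1$ and variance at most $3/(2b)$. For $z\ge3$, Bennett's inequality gives

$$P(|v\cdot F|>z)\le2\Big(\frac{3e}{2bz}\Big)^z\le2b^{-3}\Big(\frac{3e}{2z}\Big)^z.$$

Integrate this tail and use $b\ge\kappa/6$. $\square$

### 4.2 The lower bound without feedback

The key step bounds the posterior means at one instance by the layer information at three neighbouring instances.

**Lemma 4.4.** *Fix an encoder, a link, $\theta$, and all coordinates of $\omega$ except $\omega_B$. Let $I^{(e)}$ be the value of $I_\kappa(X_B;Y)$ when $\omega_B=e$. Then, at $\omega_B=0$,*

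$$\mathcal V_B\lesssim\Lambda\big(I^{(-1)}+I^{(0)}+I^{(1)}\big).$$

We deduce the lower bound of Theorem 1.2 before proving the lemma. Take $\omega$ uniform, and condition on $\theta$ and the public randomness. The encoder of user $u$ is then fixed and does not depend on $\omega$. By Lemma 4.4,

$$\mathbb E_\omega\sum_{B:\,\omega_B=0}\mathcal V_B\lesssim\Lambda\,\mathbb E_\omega\sum_BI_\kappa(X_B;Y_u)\le2\Lambda\,\Gamma_{\sigma,\kappa}(K_u)\lesssim s(K_u).$$

For the middle inequality, fix $\omega$. The blocks in either half form a layering with at most $\sigma$ layers, once all other randomness is absorbed into the conditional law of the input.

Fisher information adds over independent users. Lemmas 4.1 and 4.2, with $M=N$, now give $\mathcal R\gtrsim\min\{1,\sqrt{k/N}\}$. $\square$

#### 4.2.1 Proof of Lemma 4.4

Fix an output $y$, and define

$$w^0(x):=\Pr[\text{no shortage},Y=y\mid X_B=x],\qquad a(x):=\Pr[\text{shortage}\mid X_B=x]\le\tfrac14.$$

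Neither function depends on $\omega_B$. For $\nu\in\{P,Q_+,Q_-\}$, let $\bar w_\nu$ be the probability of $y$ at the corresponding instance. At that instance,

$$\Pr[Y=y\mid X_B=x]=w_\nu(x):=w^0(x)+a(x)\bar w_\nu.$$

The contribution of $y$ to $I_\kappa(X_B;Y)$ is

$$i_\nu:=\mathbb E_\nu\frac{(w_\nu-\bar w_\nu)^2}{w_\nu+\kappa\bar w_\nu}.$$

Its contribution to $\mathcal V_B/\Lambda$ is $\|\mathbb E_P[w_PF]\|_2^2/\bar w_P$. We may assume $\bar w_P>0$. All these expressions are homogeneous of degree one, so we rescale to $\bar w_P=1$ and write $w=w_P$. It suffices to prove

$$\|\mathbb E_P[wF]\|_2^2\lesssim i_P+i_{Q_+}+i_{Q_-}.\tag{6}$$

We use three facts. First, $w\le w_{Q_\pm}+1$. Second, $f_\kappa(r)\ge r/6$ for $r\ge2\kappa$, so

$$\mathbb E_\nu(w_\nu-2\kappa\bar w_\nu)_+\le6i_\nu.\tag{7}$$

Third, if $0\le w'\le w$, then Cauchy–Schwarz gives

$$\|\mathbb E_P[w'F]\|_2^2\le\mathbb E_P[w'\|F\|_2^2].\tag{8}$$

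Let $\tilde w:=\max\{\bar w_{Q_+},\bar w_{Q_-}\}$, attained at $Q\in\{Q_+,Q_-\}$. There are two cases.

**Case 1: $\tilde w\ge32\kappa^2$.** By (8), Cauchy–Schwarz and Claim 4.3(1),

$$\|\mathbb E_P[wF]\|_2^2\le\big(\mathbb E_P[w\|F\|_2^4]\big)^{1/2}\lesssim\sqrt{\tilde w+1}\lesssim\tilde w/\kappa.$$

Markov's inequality gives $P(w^0>\tilde w/4)\le1/8$. By Claim 4.3(2), the event $w^0\le\tilde w/4$ has $Q$-probability at least $1/2$. On this event $w_Q\le\tilde w/2$. Thus $i_Q\ge\tilde w/(12\kappa)$, and (6) follows.

**Case 2: $\tilde w<32\kappa^2$.** Write $w=w_1+w_2+w_3$, where

$$w_1:=\min\{w,2\kappa\},\qquad w_3:=(w-65\kappa^3)_+,\qquad0\le w_2\le65\kappa^3.$$

Let $v$ be a unit vector. Since $\mathbb E_PF=0$, Claim 4.3(3) gives

$$\big(\mathbb E_P[w_1\,v\cdot F]\big)^2\lesssim\kappa^{-1}\mathbb E_P(w_1-1)^2\lesssim i_P.\tag{9}$$

By (7), $\mathbb E_Pw_2\le\min\{1,6i_P\}$. Splitting according to whether $|v\cdot F|\le3$,

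$$\big|\mathbb E_P[w_2\,v\cdot F]\big|\lesssim\mathbb E_Pw_2+\big(\kappa^3\,\mathbb E_Pw_2\big)^{1/2}\kappa^{-3/2}\lesssim\sqrt{i_P}.\tag{10}$$

Finally, $65\kappa^3\ge2\kappa\tilde w+1$, so $w_3\le(w_{Q_\pm}-2\kappa\bar w_{Q_\pm})_+$ for both signs. By (8), Claim 4.3(1) and (7),

$$\|\mathbb E_P[w_3F]\|_2^2\lesssim\mathbb E_{Q_+}w_3+\mathbb E_{Q_-}w_3\lesssim i_{Q_+}+i_{Q_-}.$$

The three bounds together prove (6). $\square$

### 4.3 The lower bound with feedback: proof of Theorem 1.3

Take $\omega=0$. Given the public randomness and the earlier outputs, user $u$ applies a fixed encoder. By the chain rule for Fisher information and Lemmas 4.1 and 4.2, the first term of the theorem follows if

$$\sum_B\mathcal V_B\lesssim s'(K)$$

for every encoder and every $\theta$. We check each term in the definition of $s'(K)$.

**The bound $m$.** We have $\sum_B\mathcal V_B\le\sum_i\mathrm{Var}(X_i)=64m$.

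**The $\chi^2$ bound.** The centered counts are orthogonal and have variance $O(m/k)$. Apply Bessel's inequality for each output $y$. Data processing then gives $\sum_B\mathcal V_B\lesssim(m/k)\chi^2(K)$.

**The capacity bound.** Let $x_0:=C(m/k+\log k)$. Poisson tail bounds show that $\min\{X_i,x_0\}$ is subgaussian with variance proxy $O(x_0)$, and that $\mathbb E(X_i-x_0)_+^2\lesssim1/k$.

For a variable $\xi$ with variance proxy $v$, the Donsker–Varadhan formula gives $\mathrm{Var}(\mathbb E[\xi\mid Y])\le2vI(\xi;Y)$, where $I$ is Shannon mutual information. Independence of the counts gives $\sum_iI(X_i;Y)\le\mathrm{Cap}(K)$. Hence $\sum_B\mathcal V_B\lesssim x_0\mathrm{Cap}(K)+1$.

**The bound $s(K)\log^2k$.** The estimates (9) and (10) do not involve $Q_\pm$. For $w_3$, use (8), split according to whether $\|F\|_2\le C\log k$, and apply (7) to the first part. Undoing the rescaling and summing over $y$ gives

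$$\mathcal V_B/\Lambda\lesssim I_\kappa(X_B;Y)\log^2k+\mathbb E_P\big[\epsilon(X_B)\|F\|_2^2\,\mathbb 1\{\|F\|_2>C\log k\}\big],\tag{11}$$

where

$$\epsilon(x):=\sum_y\big(\Pr[Y=y\mid X_B=x]-2\Pr[Y=y]\big)_+.$$

To bound $\epsilon(x)$, consider one uniform binary layer that selects between the input law given $X_B=x$ and the unconditional input law. Each $y$ that contributes to $\epsilon(x)$ adds at least $\Pr[Y=y\mid X_B=x]/(64\kappa)$ to the $I_\kappa$ of this layer. Thus $\epsilon(x)\le64\kappa\,\Gamma_{\sigma,\kappa}(K)$.

By Claim 4.3(1), $\mathbb E_Pe^{c\|F\|_2}\lesssim1$. For large $C$, the last term of (11) is therefore $O(\kappa\Gamma_{\sigma,\kappa}(K)/k)$. There are at most $2k/\kappa$ blocks, so summing (11) gives $\sum_B\mathcal V_B\lesssim s(K)\log^2k$.

**The exponential term.** Draw $\mathbf p$ uniformly from $\Delta_k$. By the chain rule, its mutual information with the server's view is at most $I^*:=\sum_u\mathrm{Cap}(K_u)$. Comparing volumes in the first $k-1$ coordinates shows that a total variation ball of radius $\varepsilon$ has prior mass at most $(4\varepsilon)^{k-1}$. For $\varepsilon<1/4$, Fano's inequality gives

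$$\Pr[\mathrm{TV}(\hat{\mathbf p},\mathbf p)\le\varepsilon]\le\frac{I^*+\log2}{(k-1)\log(1/(4\varepsilon))}.$$

Choosing $\varepsilon$ so that the right side equals $1/2$ gives $\mathcal R^{\rm fb}\ge e^{-4I^*/k}/32$. $\square$

## 5 Erasures and bit flips: proofs of Theorems 1.4 and 1.5

Both proofs use the following general bound.

**Lemma 5.1.** *For every link,*

$$s(K)\lesssim\min\Big\{m,\ \frac mk\chi^2(K),\ \frac{\mathrm{Cap}(K)}{\log(1+k/m)}\Big\}.$$

*Proof.* The first bound follows from $I_\kappa\le2$.

For the second, let $r$ be the ratio for $U=(U_1,\dots,U_\sigma)$ and $Y$. For each $y$, the functions $r_j-1=\mathbb E[r\mid U_j]-1$ are projections of $r-1$ onto orthogonal subspaces. Hence $\sum_j\mathbb E_\otimes(r_j-1)^2\le\chi^2(K)$, and we use $f_\kappa(r)\le(r-1)^2/\kappa$.

For the third, note that $r\log r-r+1\asymp(r-1)^2\log(2+r)/(1+r)$. Treating $r\le\kappa$ and $r>\kappa$ separately gives

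$$f_\kappa(r)\lesssim\frac{r\log r-r+1}{\log(1+\kappa)}.\tag{12}$$

Independence of the layers gives $\sum_jI(U_j;Y)\le\mathrm{Cap}(K)$. Finally, $m/(\sigma\log(1+\kappa))\asymp1/\log(1+k/m)$. $\square$

### 5.1 Erasures: proof of Theorem 1.4

The erasure pattern is visible and independent of the layers, so $I_\kappa$ is the average of its values given the pattern. Given a pattern with $J$ delivered bits, the link has $2^J$ outputs. Lemma 5.1 therefore gives $s(K)\lesssim\mathbb E[s_0(J)]$.

For the reverse inequality, let $L:=\log_2(2\kappa)$. Then

$$s_0(j)\asymp\frac m\sigma\min\Big\{\sigma,\ \frac{2^j-1}\kappa,\ \frac jL\Big\}.$$

A layer of uniform bits, of which $j$ are delivered, has

$$I_\kappa\ge2^{-j}f_\kappa(2^j)\gtrsim\min\{1,(2^j-1)/\kappa\}.\tag{13}$$

There are two cases.

1. **$\rho\ell\ge4L$.** Use disjoint groups of $\lceil2L/\rho\rceil$ uniform bits as layers. Each group delivers at least $L$ bits with probability at least $1/2$, so (13) gives $I_\kappa\gtrsim1$ for each layer. Thus $\Gamma_{\sigma,\kappa}\gtrsim\min\{\sigma,\rho\ell/L\}$, which suffices by Jensen's inequality.

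2. **$\rho\ell<4L$.** Use all $\ell$ bits as one layer. Then (13) accounts for the contribution of $J\le8L$. Above $8L$, successive binomial probabilities decrease by a factor of at least $2$. Hence $\mathbb E[(J/L)\mathbb 1\{J>8L\}]\lesssim\Pr[J>8L]$, and (13) accounts for the rest. $\square$

### 5.2 Bit flips: proof of Theorem 1.5

In this subsection, constants may depend on $q$ and, in the middle case, on the compact subinterval. Let $D\sim\mathrm{Bin}(\ell,q)$ be the number of flips, and put $\varsigma:=1+(1-2q)^2$. In the middle case, write $\delta:=\iota^{-1}(t)\in(q_2,q)$. Stirling's formula and geometric decay of the binomial probabilities give

$$\Pr[D\le\delta\ell]\asymp\Pr[D=\lfloor\delta\ell\rfloor]\asymp\ell^{-1/2}e^{-\ell\,\mathrm{kl}(\delta\|q)}=:\Pi.\tag{14}$$

**Lower bounds on $s(K)$.** A single uniform bit gives $\Gamma_{1,\kappa}\gtrsim1/\kappa$. A uniform $\ell$-bit input has $r=e^{\ell\iota(D/\ell)}$. Since $f_\kappa(r)\gtrsim r\min\{1,r/\kappa\}$ for $r\ge2$, these two choices together give

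$$\Gamma_{1,\kappa}(K)\gtrsim\mathbb E\min\{1,e^{\ell\iota(D/\ell)}/\kappa\}.\tag{15}$$

We also have the identity

$$e^{\ell\iota(j/\ell)}\Pr[D=j]=\varsigma^\ell\Pr[\mathrm{Bin}(\ell,q_2)=j].\tag{16}$$

- If $t\ge t_2$, restrict (15) to $D\ge q_2\ell-1$. There $r\lesssim\kappa$, so (16) gives $s(K)\gtrsim\varsigma^\ell/\kappa$.
- If $t_1<t<t_2$, restrict (15) to $D\le\delta\ell$. This gives $s(K)\gtrsim\Pi$.
- If $t\le t_1$, split the bits into groups of size $\ell':=\max\{1,\lceil(\log\kappa)/t_1\rceil\}\le\ell$. Each group has at most $q\ell'+1$ flips with probability at least $1/2$. By (15), it supports a layer with $I_\kappa\gtrsim1$. Hence $\Gamma_{\sigma,\kappa}\gtrsim\min\{\sigma,\ell/\log(1+\kappa)\}$, as required.

**Upper bounds on $s(K)$.** The case $t\le t_1$ follows from Lemma 5.1. The other two cases use the following claims, which we prove last. Let $T_\varepsilon$ be the operator that flips each bit independently with probability $\varepsilon$.

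**Claim 5.2.** *For $\varepsilon\le1/2$ and any function $g\ge0$ on $\{0,1\}^\ell$, we have $\sum_yg(y)/(T_\varepsilon g)(y)\le2^\ell$, where $0/0=0$.*

**Claim 5.3.** *If $t\ge t_1$, then $\Gamma_{\sigma,\kappa}(K)\lesssim\Gamma_{1,\kappa}(K)+1/\kappa$.*

For any input law $\nu$,

$$\mathbb E_\otimes r^2=(q^2+(1-q)^2)^\ell\sum_y\frac{(T_{q_2}\nu)(y)}{(T_q\nu)(y)}\le\varsigma^\ell.$$

Here we applied Claim 5.2, using $T_q=T_\varepsilon T_{q_2}$ for some $\varepsilon<1/2$. Lemma 5.1 now settles the case $t\ge t_2$.

Consider the middle case. By data processing, a single layer may be taken to be the input itself. Also, $f_\kappa(r)\le1/\kappa+r\min\{1,r/\kappa\}$. Claim 5.3 therefore gives

$$s(K)\lesssim\frac1\kappa+\Pr[D\le\delta\ell]+\frac1\kappa\sup_\nu\mathbb E[r\,\mathbb 1\{D>\delta\ell\}],\tag{17}$$

where the expectation is under the joint law of input and output.

The function $\iota(\delta)-\mathrm{kl}(\delta\|q)=\log\varsigma-\mathrm{kl}(\delta\|q_2)$ decreases strictly on $[q_2,q]$ to the value $t_1>0$. In particular, $1/\kappa\lesssim\Pi$. We can also fix $\delta'\in(\delta,q)$ with $\iota(\delta')<\iota(\delta)-\mathrm{kl}(\delta\|q)$, uniformly over the compact subinterval.

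When $D>\delta'\ell$, the transition probability is at most $2^{-\ell}e^{\ell\iota(\delta')}$. Summing over the $2^\ell$ outputs gives

$$\mathbb E[r\,\mathbb 1\{D>\delta'\ell\}]\le e^{\ell\iota(\delta')}\lesssim\kappa\Pi.$$

Now fix an integer $j\in(\delta\ell,\delta'\ell]$. Let $S_j$ flip a uniformly random set of exactly $j$ bits, and choose $\varepsilon$ with $T_\varepsilon T_{j/\ell}=T_q$. Let $\xi$ be the noise vector of $T_{j/\ell}$, and let $\xi'$ be the total noise after $T_\varepsilon$ is also applied. By Bayes' rule, the ratio of the kernels of $T_\varepsilon S_j$ and $T_q$ is

$$\frac{\Pr[\,|\xi|=j\mid\xi'\,]}{\Pr[\,|\xi|=j\,]}\lesssim1.$$

Indeed, the denominator is of order $\ell^{-1/2}$. Given $\xi'$, the coordinates of $\xi$ are independent Bernoulli variables with parameters bounded away from $0$ and $1$, so the numerator is $O(\ell^{-1/2})$.

Thus $T_q\nu\gtrsim T_\varepsilon S_j\nu$, and Claim 5.2 gives

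$$\mathbb E[r\,\mathbb 1\{D=j\}]=q^j(1-q)^{\ell-j}\Pr[D=j]\sum_y\frac{(S_j\nu)(y)}{(T_q\nu)(y)}\lesssim e^{\ell\iota(j/\ell)}\Pr[D=j].$$

By (16), the right side decreases geometrically for $j>\delta\ell$. By (14), its sum is $O(\kappa\Pi)$. Substituting into (17) gives $s(K)\lesssim\Pi$. $\square$

#### 5.2.1 Proof of Claim 5.2

The operator $T_\varepsilon$ is a mixture of the operators $E_I$ that average over the coordinates in a set $I$, where each coordinate joins $I$ independently with probability $2\varepsilon$. By convexity of $z\mapsto1/z$, it suffices to treat a single $E_I$. On each subcube over which $E_I$ averages, the sum of $g/E_Ig$ is at most the size of that subcube. $\square$

#### 5.2.2 Proof of Claim 5.3

Fix a layering and an output $y$. Let $r$ be the ratio for $U=(U_1,\dots,U_\sigma)$, and take expectations under the prior law of $U$. Split $r=r'+r''$ with $r':=\min\{r,2\kappa\}$. As in (7), $\varrho:=\mathbb Er''\le\min\{1,6\,\mathbb Ef_\kappa(r)\}$.

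Let $\varphi(z):=\min\{z^2/\kappa,|z|\}$. Then $f_\kappa(1+z)\asymp\varphi(z)$ for $z\ge-1$. Moreover, $\varphi(z+z')\le4\varphi(z)+4\varphi(z')$ and $\varphi(\varrho z)\le\varrho\varphi(z)$. We may therefore treat $r'$ and $r''$ separately.

For $r'$, orthogonality gives

$$\sum_j\mathbb E\varphi\big(\mathbb E[r'\mid U_j]-\mathbb Er'\big)\le\mathrm{Var}(r')/\kappa\lesssim\mathbb Ef_\kappa(r).$$

If $\varrho>0$, then $r''/\varrho$ is a probability density. Relative entropy with respect to a product law is superadditive over the marginals, so (12) gives

$$\sum_j\mathbb E\varphi\big(\mathbb E[r''\mid U_j]-\varrho\big)\lesssim\frac{\mathbb E[r''\log(r''/\varrho)]}{\log(1+\kappa)}\lesssim\varrho+\frac1\kappa.$$

The last step uses $r\le((1-q)/q)^\ell$, $\ \ell\lesssim\log\kappa$ and $\varrho\log(1/\varrho)\le\varrho\log\kappa+1/\kappa$. Averaging over $y$ yields $\sum_jI_\kappa(U_j;Y)\lesssim I_\kappa(U;Y)+1/\kappa$. $\square$
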